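# Uncertainty and the Social Planner's Stopping Problem: Why Counting Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair progressive sampling draws data from several groups until it can certify that some model has nearly optimal malfare or regret. We give one short proof of the guarantees for the *linear* and *braided* samplers of Cousins [2022, theorems 4.5 and 4.6]. It consists of two chains of inequalities, a union bound, and a count of the moves available to the sampler. The termination argument never refers to the true distributions. Read literally, both original statements are false: for instance, the braided sampler can run forever on two groups with constant losses. We therefore prove the original conclusions, with the original constants, under corrected hypotheses, and show by example that none of the corrections can be dropped.

**Keywords**

Algorithmic Fairness ♢ Progressive Sampling ♢ Active Sampling ♢ Malfare ♢ Regret ♢ Stopping Rules

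## 1 Introduction

A learned model may serve some groups far worse than others [Buolamwini and Gebru, 2018], and scarce data are one cause [Chen et al., 2018]. Fair learners respond by minimizing an aggregate, or *malfare*, of per-group risks [Cousins, 2021] or regrets [Rothblum and Yona, 2021], and by steering data collection towards particular groups [Shekhar et al., 2021]. Cousins [2022], henceforth *the source*, combines these ideas with progressive sampling [Provost et al., 1999]. Its main results, theorems 4.5 and 4.6, assert that two samplers return a certified near-optimal model with probability at least $1-\delta$.

The only earlier proof we know is that of the source. It begins with separate estimation theorems for malfare and regret, and then argues termination in four cases, two per sampler. For the braided sampler, it argues that an endless run would visit every group infinitely often, and that both confidence bounds would then converge to the true optimum. We instead compare the two confidence bounds *with each other*. This gives a fixed positive radius at which the stopping test must pass, whatever the data, and it remains only to count moves.

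Several ingredients are inherited. The monotone sandwich, the union bound, and the conditioning on group labels appear in the source, and Pardeshi et al. [2026] use the same sandwich for confidence sequences. Pairing monotonicity with a modulus of continuity is standard in combinatorial bandits [Chen et al., 2013], as are drawing all samples in advance [Lattimore and Szepesvári, 2020] and sampling where intervals are wide [Chen et al., 2014]. Weighing a positive score against vanishing ones is also the source's idea, and it is familiar from knowledge-gradient policies [Frazier et al., 2008].

**Contributions** This work makes three contributions.

1) A single deterministic lemma treats risk and regret, Lipschitz and merely continuous objectives, and both samplers. No result of the source is assumed.

2) Termination becomes a finite count. If groups are retired once they are well estimated, the count works for every selection rule and needs no strict monotonicity.

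3) We identify where the printed statements fail, and give a counterexample for each added hypothesis.

## 2 Learning Framework and Sampling Models

Section 2.1 fixes the objective, and section 2.2 describes the data and the error bounds supplied to the samplers. Vector inequalities are coordinatewise, and $\vee$ and $\wedge$ denote maximum and minimum.

### 2.1 Malfare of Risk and Regret

There are $g$ groups with distributions $\mathcal D_1,\dots,\mathcal D_g$, a hypothesis class $\mathcal H$, a loss $\ell$ with values in $[0,c]$, and a target accuracy $\varepsilon>0$. Write $R_i(h)\doteq\mathbb E_{\mathcal D_i}[\ell\circ h]$. For *risk* and *regret* objectives, respectively, take

$$a_i(h)\doteq R_i(h),\ \ \kappa\doteq1,\qquad\text{or}\qquad a_i(h)\doteq R_i(h)-\inf_{h'\in\mathcal H}R_i(h'),\ \ \kappa\doteq2 .$$

Define $\hat a_i(h)$ in the same way from the empirical risks $\hat R_i$. Both $a(h)$ and $\hat a(h)$ lie in $[0,c]^g$.

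The goal is to minimize $\mathrm M(a(h))$, where $\mathrm M:[0,\infty)^g\to\mathbb R$ is continuous and nondecreasing, with Lipschitz constant $\lambda\in(0,\infty]$ for some norm $\|\cdot\|$. Fix a *tolerance* $\rho>0$ such that

$$\mathrm M(v+2r)\le \mathrm M(v)+2\varepsilon\qquad\text{for all }v\in[0,c]^g\text{ and all }r\ge0\text{ with }\|r\|\le\rho. \tag{1}$$

For finite $\lambda$ we take $\rho\doteq\varepsilon/\lambda$. Otherwise, $\rho$ exists by uniform continuity on compact sets. The proofs make no further use of $\lambda$.

### 2.2 Samples, Bounds, and Schedules

Data arrive in one of three ways.

1) *Joint sampling*: each i.i.d. draw contains one point from every group.

2) *Mixture sampling*: each i.i.d. draw carries a set of group labels, and each group appears with positive probability. We assume that, *given all the labels, the points of group $i$ are i.i.d. from $\mathcal D_i$*. This is automatic for disjoint groups.

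3) *Conditional sampling*: the learner chooses a group $i$, and pays $C_i>0$ per point.

The samplers take as input a bound $\mathrm{AEV}(\boldsymbol m,\eta)\in[0,\infty)^g$, which may depend on the data and on a random seed. For any fixed sample sizes $\boldsymbol m$, with probability at least $1-\eta$,

$$\sup_{h\in\mathcal H}|\hat R_i(h)-R_i(h)|\le \mathrm{AEV}_i(\boldsymbol m,\eta)\qquad\text{for all }i. \tag{2}$$

The probability refers to the sampling model in use, given the labels in the mixture model. A single-group bound $\mathrm{AES}$ yields the *union form* $\mathrm{AEV}_i(\boldsymbol m,\eta)\doteq\mathrm{AES}(m_i,\eta/g)$, which satisfies (2) under any dependence between groups. As in the source, the supremum of $\|\mathrm{AEV}(\boldsymbol m,\eta)\|$ over data and seeds is nonincreasing in $\boldsymbol m$ and $\eta$.

A *schedule* consists of sample sizes $s_1<s_2<\cdots$ and failure probabilities $\delta_t\ge0$ with sum $\delta<1$. Let

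$$B_t\doteq\kappa\sup_{\text{data, seeds}}\|\mathrm{AEV}(s_t\boldsymbol 1,\delta_t)\|,$$

and call timestep $t$ *sufficient* if $B_t\le\rho$.

## 3 Confidence Boxes and Certificates

This section describes the stopping test shared by both samplers. Given data and a vector of radii $r\ge0$, each hypothesis has a confidence box with corners

$$a^\downarrow(h)\doteq0\vee(\hat a(h)-r),\qquad a^\uparrow(h)\doteq c\wedge(\hat a(h)+r).$$

Let $\hat h$ minimize $\mathrm M(a^\uparrow(h))$; like the source, we presume that a minimizer exists. Put

$$L\doteq\inf_{h\in\mathcal H}\mathrm M(a^\downarrow(h)),\qquad U\doteq \mathrm M(a^\uparrow(\hat h)).$$

The *test passes* if $U\le L+2\varepsilon$. The output is then $(\hat h,\hat\mu,\hat\varepsilon,L)$, where $\hat\mu$ and $\hat\varepsilon$ are the midpoint and half-length of $[\mathrm M(a^\downarrow(\hat h)),U]$. With $\mu\doteq\mathrm M(a(\hat h))$ and $\mu^\star\doteq\inf_h\mathrm M(a(h))$, the output is *correct* if

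$$|\hat\mu-\mu|\le\hat\varepsilon\le\varepsilon\qquad\&\qquad L\le\mu^\star\le\mu\le\hat\mu+\hat\varepsilon\le L+2\varepsilon. \tag{3}$$

These are exactly the conclusions of the source's two theorems.

**Lemma 3.1** (Confidence Boxes)**.** The following hold for all data and all radii $r\ge0$.

1) If $|\hat a(h)-a(h)|\le r$ for all $h$, and the test passes, then the output is correct.

2) If $r\le r'$ for some $r'$ with $\|r'\|\le\rho$, then the test passes.

## 4 Progressive Sampling Algorithms and Guarantees

We recall the samplers in section 4.1, state the guarantee in section 4.2, and compare it with the printed statements in section 4.3.

### 4.1 The Linear and Braided Samplers

**Algorithm 1** (Linear; joint or mixture sampling)**.** For $t=1,2,\dots$:

1. Draw until every group has at least $s_t$ points, and let $\boldsymbol m$ be the counts.
2. Set $r\leftarrow\kappa\,\mathrm{AEV}(\boldsymbol m,\delta_t)$, and return if the test passes.

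**Algorithm 2** (Braided; conditional sampling, union form)**.** Each group $i$ has its own timestep, initially $1$. At timestep $t$, it has $s_t$ points and radius $r_{i,t}\doteq\kappa\,\mathrm{AES}(s_t,\delta_t/g)$. Repeat:

1. Return if the test passes with the current radii.
2. Select a group and *move* it to its next timestep.

The source's *greedy rule* selects a group of largest *score*. For group $i$ at timestep $t$, the score is

$$\sup_{k\ge1}\frac{U-\mathrm M(v^{(k)})}{C_i\,(s_{t+k}-s_t)}, \tag{4}$$

where $v^{(k)}$ is $a^\uparrow(\hat h)$ with coordinate $i$ replaced by¹

$$c\wedge\big(\hat a_i(\hat h)+\theta_{t,k}\,r_{i,t}\big),\qquad \theta_{t,k}\doteq\sqrt{\frac{s_t\ln(g/\delta_t)}{s_{t+k}\ln(g/\delta_{t+k})}} .$$

¹ These are lines 7 and 16 of the source's algorithm 2, reading $\hat h$ for the unbound $h$ and indexing each coordinate by its own group. Our proof uses only that $0\le\theta_{t,k}\to0$ as $k\to\infty$.

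### 4.2 One Guarantee for Both Samplers

**Theorem 4.1** (Linear and Braided Guarantees)**.** For every schedule and selection rule, each sampler returns an incorrect output with probability at most $\delta$.

Now suppose that timestep $T$ is sufficient. In each of the following cases, the sampler halts almost surely, and thus returns an output satisfying (3) with probability at least $1-\delta$.

1) *Linear.* Algorithm 1 halts by timestep $T$.

2) *Braided, capped.* If no group is moved past $T$, algorithm 2 halts within $g(T-1)$ moves, however groups are selected.

3) *Braided, uncapped.* Algorithm 2 with the greedy rule halts if $\mathrm M$ is strictly increasing in each coordinate, all $\delta_t$ are positive (so that scores are defined), and

&emsp;A) almost surely, $\sup_h\hat a_i(h)<c$ for every group at every timestep;

&emsp;B) every timestep after $T$ is also sufficient; &

&emsp;C) $s_{t+1}-s_t\to\infty$ or $B_t\to0$.

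### 4.3 Comparison with the Printed Statements

**Schedules** The source assumes $\inf_tB_t\le\varepsilon/\lambda$. This provides a sufficient timestep, except when $\lambda$ is finite and the infimum equals $\varepsilon/\lambda$ without being attained. In that case both printed theorems can fail (example B.2).

**The Linear Sampler** Case 1 is the source's theorem 4.5. The label assumption of section 2.2 is used in the source's proof but is absent from its statement, which is false without it (example B.3). For arbitrary overlapping groups, one can apply the union form to only the first $s_t$ points of each group. These are i.i.d. from $\mathcal D_i$, so our proof then applies without conditioning.

**The Braided Sampler** Cases 2 and 3 correspond to the source's theorem 4.6. Its finite (geometric-uniform) schedule ends at a sufficient timestep, beyond which scores are undefined, and its proof lets groups stop sampling. Case 2 makes that reading precise. Its infinite (double-geometric) schedule has $B_t\to0$ under the source's conditions for using it, so B and C hold. Condition A can be arranged by taking $c$ larger than the supremum of the loss. None of A, B, and C can be omitted (examples B.1 and B.4).

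Alternatively, one can select only among groups whose radius exceeds $\rho/\|\boldsymbol1\|$. The proof shows that this enforces the cap without knowledge of $T$. It removes A, B, C, and strict monotonicity, and so also covers egalitarian malfare.

## 5 Conclusion

Fair progressive sampling rests on two facts about confidence boxes: boxes that contain the truth give correct certificates, and narrow boxes pass the test. Probability is needed only to ensure that the boxes contain the truth. Keeping the two facts apart shortens the proof. It also exposes a fairness hazard, since a greedy rule based on clipped upper bounds can permanently ignore the worst-off group.

## A Proof Appendix

Appendix A.1 proves the lemma, and appendix A.2 proves the theorem.

### A.1 Confidence Boxes

*Proof of lemma 3.1.* For item 1, we have $a^\downarrow(h)\le a(h)\le a^\uparrow(h)$ for all $h$. Monotonicity and the test give

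$$L\le\mu^\star\le\mu\qquad\&\qquad L\le\underbrace{\mathrm M(a^\downarrow(\hat h))}_{\hat\mu-\hat\varepsilon}\le\mu\le\underbrace{U}_{\hat\mu+\hat\varepsilon}\le L+2\varepsilon,$$

which yields (3). For item 2, we have $a^\uparrow(h)\le a^\downarrow(h)+2r'$, so for every $h$, monotonicity and (1) give²

$$U\le\mathrm M(a^\uparrow(h))\le\mathrm M(a^\downarrow(h)+2r')\le\mathrm M(a^\downarrow(h))+2\varepsilon .$$

Take the infimum over $h$. ∎

² A welfare function $\mathrm W$ of utility $\mathrm u$ is handled by the loss $c-\mathrm u$ and $\mathrm M(v)\doteq-\mathrm W(c\boldsymbol1-v)$, which may be defined only on $[0,c]^g$. The inequality $\mathrm M(a^\uparrow)\le\mathrm M(a^\downarrow)+2\varepsilon$ still holds. For $\lambda=\infty$, choose $\rho$ by uniform continuity on the cube. For finite $\lambda$ and all $a_i^\uparrow<c$, cut the segment between the corners into $n$ equal steps, with $a^\uparrow+2r'/n$ in the cube. Each step raises $\mathrm M$ by at most $2\lambda\|r'\|/n$. The boundary case follows by continuity.

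### A.2 Progressive Sampling Guarantees

*Proof of theorem 4.1.* Draw all data streams and seeds in advance, so that every scheduled bound is defined whether or not the sampler reaches it.

**Correctness.** In algorithm 1, the bound at timestep $t$ fails with probability at most $\delta_t$. (For mixture sampling, condition on the labels, which fixes the counts.) In algorithm 2, the bound for group $i$ at timestep $t$ fails with probability at most $\delta_t/g$. Hence, with probability at least $1-\delta$, no bound fails. Since $|\inf\hat R_i-\inf R_i|\le\sup|\hat R_i-R_i|$, we then have $|\hat a(h)-a(h)|\le r$ for all $h$ at every test, and lemma 3.1 item 1 applies.

**Case 1.** Each round of sampling ends almost surely. At timestep $T$ we have $\boldsymbol m\ge s_T\boldsymbol1$, so $\|r\|\le B_T\le\rho$, and the test passes.

**Case 2.** Call a pair $(i,t)$ *wide* if $r_{i,t}>\rho/\|\boldsymbol1\|$. Two facts hold.

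- *No pair with $t$ sufficient is wide.* Handing the sample and seed of group $i$ to every group shows that $r_{i,t}\|\boldsymbol1\|\le B_t\le\rho$.
- *Whenever the test fails, some group is at a wide pair.* This is lemma 3.1 item 2 with $r'=\rho\boldsymbol1/\|\boldsymbol1\|$.

Thus, after each failed test, some group is below the cap and a move is available. Only $g(T-1)$ moves exist.

**Case 3.** Fix streams satisfying A. For a wide pair $(i,t)$, let

$$d\doteq\tfrac12\Big(r_{i,t}\wedge\big(c-\sup\nolimits_h\hat a_i(h)\big)\Big)>0,$$

and choose $k$ with $\theta_{t,k}r_{i,t}\le d$. Whatever $\hat h$ is, passing from $a^\uparrow(\hat h)$ to $v^{(k)}$ lowers coordinate $i$ by at least $d$. For this $k$, the numerator in (4) is therefore at least

$$\min\big\{\mathrm M(v)-\mathrm M(v-d\,e_i)\ :\ v\in[0,c]^g,\ v_i\ge d\big\},$$

where $e_i$ is the $i$th unit vector. This minimum is positive, by compactness and strict monotonicity. By B there are finitely many wide pairs, so there is a $\gamma>0$ such that a group at a wide pair always scores at least $\gamma$.

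On the other hand, let $\omega$ be the modulus of continuity of $\mathrm M$ on $[0,c]^g$ in the maximum norm. No $v^{(k)}$ lowers coordinate $i$ by more than $r_{i,t}$, so the score at any pair $(i,t)$ is at most

$$\frac{\omega(r_{i,t})}{C_i\,(s_{t+1}-s_t)} .$$

By C, this tends to $0$ as $t\to\infty$, since $\omega$ is bounded and $r_{i,t}\le B_t/\|\boldsymbol 1\|$. Hence only finitely many pairs can ever score $\gamma$ or more. After each failed test, the greedy rule moves a group out of one of these pairs, and no pair is left twice. ∎

## B A Field Guide to Runs That Go Astray

These examples justify the corrections of section 4.3, and play no part in the proof. Each has a single hypothesis, $\kappa=c=1$, $\varepsilon=\frac18$, and $\lambda=1$ for the maximum norm. Each satisfies the source's assumption $\inf_tB_t\le\varepsilon$, and uses the union form with worst-case radii nonincreasing in $m$ and $\eta$.

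Write $\mathrm H(m,\eta)\doteq\sqrt{\ln(2/\eta)/(2m)}$. The mean of $m$ i.i.d. $[0,1]$-valued variables is within $\mathrm H(m,\eta)$ of its expectation with probability at least $1-\eta$ [Hoeffding, 1963].

**Example B.1** (The Worst-Off Group Is Ignored)**.** Take $\mathrm M(v)=\frac12(v_1+v_2)$, with loss always $1$ on group 1 and always $0$ on group 2. Use $\mathrm{AES}=\mathrm H$ and the double-geometric schedule $s_t=2^{t+1}$, $\delta_t=2^{-t-1}$. The radius at timestep $t$ is

$$B_t=\sqrt{\frac{(t+3)\ln2}{2^{t+2}}},$$

which decreases to $0$ from $B_1\approx0.589$. The upper coordinate of group 1 equals $1$ for every radius, so its score is $0$. The score of group 2 is always positive. Group 1 is thus never moved, and $U-L\ge B_1/2>2\varepsilon$ forever. Only condition A fails.

**Example B.2** (An Unattained Infimum)**.** Take one group, $\mathrm M(v)=v$, constant loss $\frac12$, the same schedule, and $\mathrm{AES}=\varepsilon+\mathrm H$. Then $\inf_tB_t=\varepsilon$, but $U-L=1\wedge2B_t>2\varepsilon$ at every timestep. Neither sampler halts.

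**Example B.3** (Overlapping Groups)**.** Take two groups and $\mathrm M(v)=v_1$. With irrational probability $p$, a draw has labels $\{1,2\}$ and loss $1$. Otherwise it has label $\{1\}$ and loss $0$.

Let $\mathrm{AES}(m,\eta)=0$ if $m>2/\eta$ and the observed losses read $(0,\dots,0,1)$, and let $\mathrm{AES}(m,\eta)=\mathrm H(m,\eta/2)$ otherwise. By exchangeability, this pattern has probability at most $1/m$ under any i.i.d. law, so the bound is valid.

Run algorithm 1 with $s_t=2^{t-1}$ and $\delta_t=2^{-t-1}$. The first round ends at the first draw containing group 2, so group 1 always shows the pattern. With probability $(1-p)^{16}$ we have $m_1>16$, and the sampler returns $\hat\varepsilon=0$ and $\hat\mu=1/m_1\ne p=\mu$. For small $p$, this probability exceeds $\delta=\frac12$.

**Example B.4** (Irregular Schedules)**.** Take $\mathrm M(v)=\frac12(v_1+v_2)$, costs $C_1=100$ and $C_2=1$, and $\delta_t=2\exp(-4^t)$, so that $\theta_{t,1}\le\frac12$. Let the loss be identically $0$, so that every nonnegative bound is valid. All radii below are $\varepsilon$ or $1$, and the test passes only if both are $\varepsilon$. Group 1 scores at most $\frac1{200}$, while group 2 at timestep $t$ scores at least $\frac1{32(s_{t+1}-s_t)}$.

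1) *Only B fails.* Let $s_t=2^t$. Let $\mathrm{AES}(m,\eta)=\varepsilon$ if $m\ge4$ and $\eta\ge\delta_2/2$, and $1$ otherwise. Timestep 2 alone is sufficient. Group 2 wins the first two moves, and has radius $1$ ever after.

2) *Only C fails.* Let $s_t=t$. Let $\mathrm{AES}(m,\eta)=\varepsilon$ if $m\ge2$, and $1$ otherwise. Group 2 wins every move, so group 1 keeps radius $1$.

In both cases, the greedy sampler runs forever.
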